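# Sharp decay and entropy conditions in the bootstrap functional central limit theorem for time-varying linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beering and Leucht proved a functional central limit theorem, and a local block bootstrap version of it, for Lipschitz function classes of possibly noncausal time-varying linear processes. They assume geometrically decaying coefficients and polynomial packing numbers. We determine how far each assumption can be relaxed when the other is kept. For integrable innovations and functions with $2+\delta$ moments, a monotone coefficient bound $a_j$ is sufficient if and only if $a_j=O(j^{-2-1/\delta})$. In dimension $d\ge3$, an entropy bound $H$ is sufficient if and only if $\int_0^1\sqrt{\log(1/u)H(u)}\,du<\infty$. We also relax both assumptions at once, for bounded classes and causal processes with decay $j^{-\beta}$, where $\beta>2$ and $d>2\beta-2$. The critical exponent of the sup-norm entropy is then $2-(d-2)/((\beta-1)(d-1)-1)$, which is strictly smaller than for stationary processes. Under conditions on the tuning parameters and the weights, the bootstrap needs no additional moments.

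*2020 Mathematics Subject Classification:* 60F17, 62G09, 62M10

*Short title:* Sharp decay and entropy conditions

## 1 Introduction

A functional central limit theorem (FCLT) for a time series balances the memory of the process, the available moments and the size of the function class. Together with a bootstrap version, it yields simultaneous confidence sets and critical values, so it matters which of its restrictions are real. For locally stationary processes in the sense of Dahlhaus (1997), FCLTs are available under functional dependence, see Phandoidaen and Richter (2022) and Heinrichs and Rodríguez (2026), and under absolute regularity, see Palm and Nagler (2025). Beering and Leucht (2024) treated linear processes that may be noncausal and non-mixing, with innovations that have only a first moment. They also studied the local block bootstrap of Paparoditis and Politis (2002) and Dowla et al. (2013) in this setting.

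Beering and Leucht assume geometric decay of the coefficients and polynomial packing numbers. For unbounded functions they use $2+\delta$ moments in the FCLT and $4+\delta$ moments for the bootstrap. Referring to Beering (2021), they remark that some polynomial decay would do, with an order that is a complicated function of the moments. We identify the exact order, and we do the same for the entropy. For integrable innovations, the answers are as follows.

1. With polynomial packing numbers, a monotone coefficient bound $a_j$ implies the FCLT if and only if $a_j=O(j^{-2-1/\delta})$. No dimension enters. For every other bound there is an example in which the bootstrap fails for all tuning parameters.
2. With geometric decay and $d\ge3$, an entropy bound $H$ implies the FCLT if and only if $\int_0^1\sqrt{\log(1/u)H(u)}\,du<\infty$. In particular, the theorem of Jain and Marcus (1975), which for independent data needs only $\int_0^1\sqrt{H(u)}\,du<\infty$, fails for an AR(1) process.
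3. With decay $j^{-\beta}$, $\beta>2$, we find the critical exponent of the sup-norm entropy for bounded classes and causal processes of dimension $d>2\beta-2$. It is strictly smaller than for stationary processes, so time variation reduces the admissible function classes.

The positive results extend to the bootstrap with $2+\delta$ moments, under rate conditions and for weights that do not concentrate at block boundaries.

For a single function of a stationary process, sufficiency of $\beta>2+1/\delta$ can be read off from Ibragimov and Linnik (1971, Theorem 18.6.2), or from Dedecker and Doukhan (2003) in the causal case. Both criteria miss the endpoint. We reach it, for function classes and the bootstrap, and show that it is optimal among linear processes. For bounded functions and innovations attracted to an $\alpha$-stable law, the boundary $\alpha\beta=2$ is known from Hsing (1999) and Surgailis (2002); see also Xiong et al. (2025). It corresponds to $\delta\to\infty$ below.

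The closest entropy conditions are those of Phandoidaen and Richter (2022, Table 1), on whose theory Heinrichs and Rodríguez (2026) build. They cover nonlinear causal processes and $L^2$-brackets, which we do not. In our setting, their integral under geometric decay contains $\log(1/u)$ in place of its square root. For bounded classes with entropy $u^{-\gamma}$, integrable innovations and decay $j^{-\beta}$, their bound gives $\gamma<2-4/\beta$. We obtain $\gamma<2-1/(\beta-1)$ without causality, and no larger exponent works in all dimensions.

Section 2 introduces the setting and states the FCLTs, and Section 3 treats the bootstrap. Section 4 contains the counterexamples. The main results are proved in Section 5, with auxiliary results in the Appendix.

**Notation.** We write $|\cdot|$ for the maximum norm and its operator norm, $\|U\|_q=(E|U|^q)^{1/q}$, and $\#I$ for the cardinality of $I$. A bar denotes centring, as in $\bar h(X)=h(X)-Eh(X)$. Probability and expectation given the data are $P^*$ and $E^*$. References to Beering and Leucht (2024) are to the arXiv version.

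## 2 Functional central limit theorems under weak decay and entropy conditions

We consider $d$-variate processes and their companion processes,
$$X_{t,T}=\mu(t/T)+\sum_{j\in\mathbb Z}A_{t,T}(j)\,\varepsilon_{t-j},\qquad \tilde X_t(u)=\mu(u)+\sum_{j\in\mathbb Z}A(u,j)\,\varepsilon_{t-j}.$$

**Assumption 1 (Process).** The $\varepsilon_t$ are i.i.d. and centred, with $E|\varepsilon_0|^p<\infty$ for some $p\in[1,2)$. The functions $\mu$ and $A(\cdot,j)$ are continuously differentiable on $[0,1]$. For a constant $B$ and a nonincreasing summable sequence $(a_j)_{j\ge0}$,
$$|A(u,j)|+|\partial_uA(u,j)|+T\,|A_{t,T}(j)-A(t/T,j)|\le B\,a_{|j|}\qquad\text{for all }u,j,t,T.$$

We write (G) for the case $a_j=\vartheta^j$ with $\vartheta\in(0,1)$, and (P$_\beta$) for $a_j=(1+j)^{-\beta}$. The process is *causal* if the coefficients vanish for $j<0$. It is *stationary* if the mean and the coefficients do not depend on time.

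**Assumption 2 (Weights).** We have $0\le w_{t,T}\le C_w\,d_T^{-1/2}$, where $d_T\to\infty$ is the number of non-zero weights. We set $w_{t,T}=0$ for $t\notin\{1,\dots,T\}$.

**Assumption 3 (Function).** $(\mathcal S,\rho)$ is a compact semimetric space. The function $f:\mathcal S\times\mathbb R^d\to\mathbb R$ satisfies
$$|f(s,x)-f(s,x')|\le C_{Lip}|x-x'|,\qquad |f(s,x)|\le g(x),\qquad |f(s,x)-f(s',x)|\le g(x)\rho(s,s'),$$
where $\sup_u\|g(\tilde X_0(u))\|_{2+\delta}<\infty$ for some $\delta>0$.

**Assumption 4 (Covariances).** For all $l\in\mathbb Z$ and $s,s'\in\mathcal S$, the following limit exists:
$$V_l(s,s')=\lim_{T\to\infty}\sum_t w_{t,T}\,w_{t+l,T}\operatorname{Cov}\big(f(s,\tilde X_0(t/T)),f(s',\tilde X_l(t/T))\big).$$

Let $D(u)$ be the largest number of points of $\mathcal S$ with mutual distances exceeding $u$.

**Remark 2.1.** (i) Beering and Leucht (2024) work with $p=1$, (G) and $D(u)=O(u^{-d})$. Assumption 4 is implicit in their limiting covariance.

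(ii) The map $u\mapsto f(s,\tilde X_0(u))$ is Lipschitz in $L^1$ and bounded in $L^{2+\delta}$. It is therefore uniformly continuous in $L^2$. For equal weights $w_{t,T}=T^{-1/2}$, the sums in Assumption 4 are thus convergent Riemann sums.

Define
$$\mathbb G_T(s)=\sum_{t=1}^Tw_{t,T}\,\bar f(s,X_{t,T}),\qquad \beta^*=\frac1p\Big(2+\frac{2-p}{\delta}\Big),\qquad \tau=\beta-\frac1p .$$
For $p=1$ we have $\beta^*=2+1/\delta$.

**Theorem 2.2 (Functional Central Limit Theorem).** *Let Assumptions 1–4 hold, together with one of the following conditions:*

*(a) (G) and $\displaystyle\int_0^1\sqrt{\log(1/u)\log D(u)}\,du<\infty$;*

*(b) (P$_\beta$) with $\beta\ge\beta^*$, and $\displaystyle\int_0^1u^{-1/(2\tau)}\sqrt{\log D(u)}\,du<\infty$.*

*Then $\mathbb G_T$ converges in distribution in $\ell^\infty(\mathcal S)$ to a centred Gaussian process $G$ with $\rho$-continuous paths. Its covariance is the Cesàro sum $\sum_lV_l$.*

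**Remark 2.3.** In (b) we have $\tau>1/2$, so polynomial packing numbers of any degree are admissible. Suppose in addition that $f$ is bounded, but $g$ has only a bounded moment of some positive order. Then $|f(s,x)-f(s',x)|\le C\,g(x)^c\rho(s,s')^c$ for all $c\in(0,1]$. Passing to $\rho^c$ makes $\delta$ as large as we like, so every $\beta>2/p$ suffices. This covers empirical characteristic functions on compact sets.

In a fixed dimension, causal processes admit larger classes. For $d'\in\{d-1,d\}$ put
$$\gamma^*(d')=2-\frac{d-2}{(\beta-1)\,d'-1}.$$

**Theorem 2.4 (Causal Processes).** *Let Assumptions 1–4 hold with $p=1$, constant $g$, and (P$_\beta$) for some $\beta>2$. Let the process be causal with $d\ge3$, and let $\log D(u)=O(u^{-\gamma})$. The conclusion of Theorem 2.2 holds if $\gamma<\gamma^*(d-1)$. For a stationary process it holds if $\gamma<\gamma^*(d)$.*

## 3 The locally resampled empirical process

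We use the same scheme as Beering and Leucht (2024), writing $W_T$ for their $TD_T$.

**Algorithm 1 (Local Block Bootstrap).**

(a) Choose $L_T,W_T\in\mathbb N$ with $L_T+2W_T\le T$. Form the blocks $J_i=\{iL_T+1,\dots,(i+1)L_T\}\cap\{1,\dots,T\}$.

(b) Draw independent shifts $k_i$, uniform on $\{-W_T,\dots,W_T\}$. If $J_i+k_i$ leaves $\{1,\dots,T\}$, replace $k_i$ by $-k_i$.

(c) Put $X^*_{t,T}=X_{t+k_i,T}$ for $t\in J_i$, and
$$\mathbb G_T^*(s)=\sum_{t=1}^Tw_{t,T}\big(f(s,X^*_{t,T})-E^*f(s,X^*_{t,T})\big).$$

**Assumption 5 (Bootstrap).**

(i) $L_T\to\infty$, $L_T=o(\min\{W_T,d_T\})$ and $L_TW_T=o(T)$.

(ii) For each fixed $M$, the sum of $w_{t,T}^2$ over all $t$ within distance $M$ of $L_T\mathbb Z$ tends to zero.

**Theorem 3.1 (Bootstrap Functional Central Limit Theorem).** *Let Assumption 5 and the conditions of Theorem 2.2 or Theorem 2.4 hold. Then the conditional law of $\mathbb G_T^*$ converges to the law of $G$ in probability, in the bounded Lipschitz metric.*

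**Remark 3.2.** The rates of Beering and Leucht (2024) imply (i). Given (i), condition (ii) holds whenever the non-zero weights are consecutive.

Condition (ii) does not appear in their paper, but it cannot simply be omitted. Take $X_t=\varepsilon_t+\varepsilon_{t-1}$ with independent random signs, $f(x)=x$ and $L_T=\lfloor\log T\rfloor$. Put weight $d_T^{-1/2}$ on the times $t\equiv0,1\pmod{L_T}$. The true variance tends to $3$. The blocks separate each pair of neighbours, and the computation in Lemma A.5 shows that the bootstrap variance tends to $2$.

## 4 Counterexamples

Throughout this section $w_{t,T}=T^{-1/2}$, so Assumptions 2 and 4 are automatic. The first result shows that the decay in Theorem 2.2(b) cannot be weakened by any unbounded factor, even for one function.

**Theorem 4.1 (Decay).** *Let $p\in[1,2)$ and $\delta>0$. Let $(a_j)$ be nonincreasing and summable with $\sup_jj^{\beta^*}a_j=\infty$. Then there are a univariate stationary causal process and a single function satisfying Assumptions 1 and 3, and a sequence $T_k\to\infty$, such that $\mathbb G_{T_k}\to-\infty$ in probability. Moreover, for all $L_T,W_T$ allowed in Algorithm 1,*
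$$\sup_{v}\big|P^*(\mathbb G^*_{T_k}\le v)-P(\mathbb G_{T_k}\le v)\big|\longrightarrow1\quad\text{in probability}.$$

In the remaining examples only tightness fails. We say that the processes *diverge* if $\mathbb G_T$ and, under Assumption 5, $\mathbb G^*_T$ have the same Gaussian finite-dimensional limits, but for every $v\in\mathbb R$
$$P\Big(\sup_s\mathbb G_T(s)\le v\Big)\to0,\qquad P^*\Big(\sup_s\mathbb G^*_T(s)\le v\Big)\to0\ \text{ in probability}.$$

**Theorem 4.2 (Entropy under Geometric Decay).** *Let $X_t=\frac25X_{t-1}+\varepsilon_t$ be stationary, with $\varepsilon_t$ uniform on $\{-1,1\}^3$. Let $H:(0,1]\to[0,\infty)$ be nonincreasing with*
$$\int_0^1\sqrt{\log(1/u)\,H(u)}\,du=\infty .$$
*Then there is a class satisfying Assumption 3, with constant $g$ and $\log D\le H$, for which the processes diverge.*

**Theorem 4.3 (Entropy under Polynomial Decay).** *Let $p=1$ and $\beta>2$. In each of the following cases there are a causal $d$-variate process satisfying Assumption 1 with (P$_\beta$), and a class satisfying Assumption 3 with constant $g$ and $\log D(u)=O(u^{-\gamma})$, for which the processes diverge:*

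*(a) $d>2\beta-2$ and $\gamma>\gamma^*(d-1)$;*

*(b) $d>4\beta-4$ and $\gamma>\gamma^*(d)$, in which case the process can be chosen stationary.*

**Remark 4.4.** (i) Theorem 4.2 extends to $d>3$ by adding zero coordinates. It applies to $H(u)\asymp u^{-2}\log^{-3}(2/u)$, for which $\int_0^1\sqrt H<\infty$. The resulting class satisfies the FCLT for every stationary absolutely regular sequence with summable coefficients (Doukhan et al., 1995). The extra logarithm thus comes from the lack of mixing, a feature of such autoregressions noted by Andrews (1984).

(ii) Theorems 2.4 and 4.3 determine the critical exponents for causal processes of large dimension. For $\beta=3$ and $d=9$, they are $27/17$ in the stationary case and $23/15$ in the time-varying case. As $d\to\infty$, both exponents tend to $2-1/(\beta-1)$, which is the bound of Theorem 2.2(b) for $p=1$.

(iii) We do not settle the entropy question for $d\le2$. Under polynomial decay, we also leave open the critical exponent itself, the dimensions excluded in Theorem 4.3, and noncausal processes of a fixed dimension.

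## 5 Proofs of the main results

The letters $C,c$ denote positive constants that may vary. We drop the index $T$ from $w_t$, $L$ and $W$.

Since $\|X_{t,T}-\tilde X_t(t/T)\|_1\le C/T$ and $\sum_tw_t\le C\sqrt T$, replacing $X_{t,T}$ by
$$X_t:=\tilde X_t(t/T)$$
changes $\mathbb G_T$ and $\mathbb G_T^*$ by $O(T^{-1/2})$ in expected supremum norm. We make this replacement from now on. We write $\mathbb G_T(h)$ and $\mathbb G_T^*(h)$ for the sums formed with a function $h$ in place of $f(s,\cdot)$. The letter $I$ stands for an arbitrary nonempty subset of $\{1,\dots,T\}$.

For a function $z$ on $\mathcal S$, let $[z]_r=\sup_{\rho(s,s')\le r}|z(s)-z(s')|$. Define
$$\omega(r)=\sup_{T,I}\,(\#I)^{-1/2}\,E\Big[\sum_{t\in I}\bar f(\cdot,X_t)\Big]_r .$$

**Proof of Theorem 2.2.** Lemma A.3 and the Cramér–Wold device give finite-dimensional convergence. By (A.2), $E[\mathbb G_T]_r\le C_w\,\omega(r)$. By van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8), it therefore suffices to show that $\omega(r)\to0$ as $r\to0$.

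Let $\pi_k$ map $\mathcal S$ onto a set of at most $D(2^{-k})$ points, with $\rho(s,\pi_ks)\le2^{-k}$. Consider the functions $f(\pi_ks,\cdot)-f(\pi_{k-1}s,\cdot)$, and the functions $f(\pi_ks,\cdot)-f(\pi_ks',\cdot)$ with $\rho(s,s')\le2^{-k}$. There are at most $2D(2^{-k})^2$ of them. Each is $2C_{Lip}$-Lipschitz and bounded by $3\cdot2^{-k}g$. Telescoping and Lemma A.1(i) give
$$\omega(2^{-l})\le C\sum_{k\ge l}2^{-k}\sqrt{m(2^{-k})\log\big(2D(2^{-k})\big)},$$
where $m(r)=\log(2/r)$ in case (a) and $m(r)=r^{-1/\tau}$ in case (b). The series converges by assumption. ∎

**Proof of Theorem 2.4.** As $g$ is constant, the Appendix applies with $\delta=1/(\beta-2)$. So it again suffices to show $\omega(r)\to0$. By scaling we may assume $C_{Lip}\le1/2$ and $g\le1$. Put $d'=d$ in the stationary case and $d'=d-1$ otherwise.

We have $\tau=\beta-1>1$, and $\gamma<\gamma^*(d')$ is equivalent to $\tau d'(2-\gamma)>d-\gamma$. Hence we can choose $\alpha$ with
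$$\frac1{\tau d'}<\alpha<\min\Big\{\frac1{d'},\frac{2-\gamma}{d-\gamma}\Big\}.\tag{5.1}$$
Let $r\le1/2$, and let $\mathcal H$ consist of the functions $f(s,\cdot)-f(s',\cdot)$ with $\rho(s,s')\le r$. They are $1$-Lipschitz and bounded by $r$. Their sup-norm entropy at radius $v\le1$ is at most $Cv^{-\gamma}$, where we may assume $\gamma>0$.

Write $E_k$ for conditional expectation given $(\varepsilon_i)_{i\le k}$. Then
$$\bar h(X_t)=\big(h(X_t)-E_{t-1}h(X_t)\big)+\sum_{m=1,2,4,\dots}(E_{t-m}-E_{t-2m})h(X_t).\tag{5.2}$$
By the Lipschitz property, the supremum over $\mathcal H$ of the remainder of this series tends to zero in $L^1$. By causality, the first terms are martingale differences. Chaining with (A.1) bounds their contribution to $\omega(r)$ by $Cr^{1-\gamma/2}$.

Fix $m$. With an independent copy $(\varepsilon'_j)$ of the innovations, set
$$R_t=\sum_{j\ge m}A(t/T,j)\,\varepsilon_{t-j},\qquad Y(u)=\mu(u)+\sum_{0\le j<m}A(u,j)\,\varepsilon_j' .$$
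Then $E|R_t|\le Cm^{-\tau}$. The curve $Y$ has a Lipschitz constant $\Lambda\ge1$ with $E\Lambda\le C$, and it is constant in the stationary case. With $k_h(u,z)=h(Y(u)+z)-h(Y(u))$, the $m$th term in (5.2) is the average over $Y$ of
$$k_h(t/T,R_t)-E_{t-2m}\,k_h(t/T,R_t).$$
The same curve serves for all $t$. By Jensen's inequality, we may therefore fix $Y$ while bounding the supremum over $h$, and average afterwards.

Since $k_h(u,0)=0$, we can split $k_h$ according to the shells $\sigma/2<|z|\le\sigma$, $\sigma\in2^{\mathbb Z}$. The variable $R_t$ lies in such a shell with probability at most $q_\sigma=C\min\{1,m^{-\tau}/\sigma\}$, and there $|k_h|\le\min\{2r,\sigma\}$. Let $N_\sigma(v)$ be the sup-norm covering number of the restricted functions $k_h$. Along each residue class of $t$ modulo $m$, the summands are martingale differences. By (A.1), the Cauchy–Schwarz inequality over the classes, and chaining, the shell contributes at most
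$$C\sqrt{m\,q_\sigma}\int_0^{\min\{2r,\sigma\}}\sqrt{\log(2N_\sigma(v))}\,dv\tag{5.3}$$
to $\omega(r)$.

Let $v\le\sigma\le1$. The tube $\{Y(u)+z:u\in[0,1],|z|\le\sigma\}$ is covered by $C\Lambda\sigma^{d'-d}$ balls of radius $2\sigma$. Hence it is covered by $C\Lambda\sigma^{d'}v^{-d}$ cubes of side $v/8$. Rounding $h$ at their centres to multiples of $v/8$ determines $k_h$ up to $v$. Thus
$$\log(2N_\sigma(v))\le C\min\big\{v^{-\gamma},\ \Lambda\sigma^{d'}v^{-d}\log(2/v)\big\}\le C(\Lambda\sigma^{d'})^{\alpha}\,v^{-\gamma-\alpha(d-\gamma)}\log(2/v).$$
For $\sigma>1$, the final bound follows from $\log(2N_\sigma(v))\le Cv^{-\gamma}$ alone.

By (5.1), the integral in (5.3) is at most $C(\Lambda\sigma^{d'})^{\alpha/2}r^c$. Since $0<\alpha d'<1$, we have $\sum_\sigma q_\sigma^{1/2}\sigma^{\alpha d'/2}\le Cm^{-\tau\alpha d'/2}$. Averaging over $Y$ gives
$$\omega(r)\le Cr^{1-\gamma/2}+Cr^c\sum_{m=1,2,4,\dots}m^{(1-\tau\alpha d')/2}.$$
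The series converges by (5.1). ∎

**Proof of Theorem 3.1.** With the centred bootstrap weights $\nu_t$ of Lemma A.4,
$$\mathbb G_T^*(s)=\sum_t\nu_t\,\bar f(s,X_t)+\sum_t\nu_t\,Ef(s,X_t).$$
That lemma gives $EE^*[\mathbb G_T^*]_r\le C\omega(r)+o(1)$. The bounded Lipschitz distance in question is at most $E^*[\mathbb G^*_T]_r+E[G]_r$ plus the corresponding distance on a finite $r$-net. The latter tends to zero in probability by Lemma A.5 and the Cramér–Wold device. Now let $r\to0$. ∎

**Proof of Theorem 4.1.** We construct rare shocks that shift the mean but are unlikely to appear in the sample.

*Construction.* Fix $\beta'\in(2/p,\beta^*)$ and put $\zeta=\sum_{j\ge1}j^{-\beta'}$. Start with $n_0=0$, $x_0=y_0=1$ and $q_0=1/2$. At step $k$, define $c_k>0$ by $2^{-k}c_k^{-\delta}=k^5y_{k-1}^2$. For an integer $n_k$ to be chosen, put
$$y_k=c_kn_k^{1/\delta},\qquad q_k=\frac{2^{-k}}{n_ky_k^{2+\delta}},\qquad x_k=(n_ky_k^{2+\delta})^{1/p},\qquad b_k=\frac{2y_k}{x_k}.$$
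Then $b_k=2c_k^{1-(2+\delta)/p}\,n_k^{-\beta^*}$. By the hypothesis on $(a_j)$, we can choose $n_k\ge2n_{k-1}$ such that
$$b_k\le\min\{a_{n_k},n_k^{-\beta'}\},\qquad y_k\ge2\zeta x_{k-1},\qquad q_k\le q_{k-1}/2,\qquad n_kb_k\le2^{-k}q_{k-1}.$$
In particular $x_k\ge y_k\ge2y_{k-1}$ and $n_kq_k\le2^{-k}$. Moreover,
$$q_kn_k^2y_k^2=k^5y_{k-1}^2.\tag{5.4}$$

Let the $\eta_t$ be i.i.d., equal to $x_k$ with probability $q_k$ for $k\ge1$, and equal to zero otherwise. Then $E\eta_0^p=1$. Put $A(j)=b_k$ for $n_{k-1}<j\le n_k$, and
$$X_t=\sum_{j\ge1}A(j)\,\eta_{t-j},\qquad f=\sum_{k\ge1}f_k,\qquad f_k(x)=\min\{(x-y_k)_+,\,y_k\}.$$
With $\varepsilon_t=\eta_t-E\eta_t$, Assumption 1 holds both for $(a_j)$ and for (P$_{\beta'}$). The function $f$ is $1$-Lipschitz, because the intervals $(y_k,2y_k)$ are disjoint.

*Moments.* Values $\eta_{t-j}\le x_{k-1}$ contribute at most $y_k/2$ to $X_t$. By Markov's inequality, the lags $j>n_k$ contribute more than $y_k/2\ge1$ with probability at most $\sum_{l>k}n_lb_l\le q_k$. Since $P(\eta_0\ge x_k)\le2q_k$,
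$$P\Big(\max_{1\le t\le T}X_t>y_k\Big)\le3(T+n_k)\,q_k.\tag{5.5}$$
Taking $T=1$ gives $Ef_k(X_0)^{2+\delta}\le6\cdot2^{-k}$. By Minkowski's inequality, Assumption 3 holds with $g=f$.

On the other hand, one value $x_k$ at a lag in $(n_{k-1},n_k]$ forces $X_0\ge2y_k$. Therefore
$$Ef_k(X_0)\ge y_k\big(1-(1-q_k)^{n_k/2}\big)\ge y_kn_kq_k/4.\tag{5.6}$$

*Failure.* Let $T_k=\lceil1/(kq_k)\rceil$ and $F_k=\sum_{l<k}f_l\le2y_{k-1}$. Apply Lemma A.1(i) to $F_k/(2y_{k-1})$ with $r=1$ and (P$_{\beta'}$). This is allowed because a bounded function has all moments. Together with Lemma A.4(i) and stationarity, it gives
$$E|\mathbb G_T(F_k)|+EE^*|\mathbb G_T^*(F_k)|\le Cy_{k-1}\qquad\text{for all }k,T,L,W.$$
By (5.5), with probability tending to one, $f(X_t)=F_k(X_t)$ for all $1\le t\le T_k$. On this event $\mathbb G^*_{T_k}(f)=\mathbb G^*_{T_k}(F_k)$, whereas (5.4) and (5.6) give
$$\mathbb G_{T_k}(f)\le\mathbb G_{T_k}(F_k)-\sqrt{T_k}\,Ef_k(X_0)\le\mathbb G_{T_k}(F_k)-k^2y_{k-1}/4 .$$
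Both assertions follow by evaluating the distribution functions at $v=-ky_{k-1}$. ∎

The last two proofs share one argument. By Lemmas A.3 and A.5, $\mathbb G_T(h)$ and $\mathbb G^*_T(h)$ have the same Gaussian limits $G(h)$, jointly for finitely many bounded Lipschitz functions $h$. Let $\mathcal H_k$ be finite sets of $2$-Lipschitz functions bounded by $1$. By Lemma A.1(i), the variances of the $G(h)$ are bounded uniformly over these sets. By the Gaussian Poincaré inequality, so is the variance of $\max_{\mathcal H_k}G$. Consequently,
$$E\max_{h\in\mathcal H_k}G(h)\to\infty\tag{5.7}$$
implies $\max_{\mathcal H_k}G\to\infty$ in probability. If the suprema of $\mathbb G_T$ and $\mathbb G^*_T$ over $\mathcal S$ dominate their maxima over each $\mathcal H_k$, then (5.7) implies that the processes diverge.

**Proof of Theorem 4.2.** Let $\vartheta=2/5$. The process takes values in the set $\mathcal C$ of points $\sum_{j\ge0}\vartheta^je_j$ with digits $e_j\in\{-1,1\}^3$. Two points whose digits first differ at place $j$ are at distance at least $\frac23\vartheta^j$. Hence the digits are determined by the point, and the $j$th digit of $X_t$ is $\varepsilon_{t-j}$. Functions of finitely many digits are Lipschitz on $\mathcal C$.

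We extend a $K$-Lipschitz function $h:\mathcal C\to[-1,1]$ to $\mathbb R^3$ by $x\mapsto\min\{1,\inf_{y\in\mathcal C}(h(y)+K|x-y|)\}$. This preserves the bound and the Lipschitz constant. For fixed $K$, it does not increase sup-distances.

*Distributing the entropy.* Put $H_k=\lfloor H(\vartheta^k)\rfloor$ and $N_k=\min\{H_k-H_{k-1},\lfloor\vartheta^{-2k}\rfloor\}$. The hypothesis gives $\sum_k\vartheta^k\sqrt{kH_k}=\infty$. Using $\sqrt{H_k}\le\sqrt{H_0}+\sum_{1\le l\le k}\sqrt{H_l-H_{l-1}}$ and interchanging sums, we get $\sum_k\vartheta^k\sqrt{k(H_k-H_{k-1})}=\infty$. If $N_k=\lfloor\vartheta^{-2k}\rfloor$, then $\vartheta^k\sqrt{kN_k}\ge\sqrt{k/2}$. So in all cases
$$\sum_k\vartheta^k\sqrt{kN_k}=\infty.\tag{5.8}$$

*One scale.* Let $\ell=\lceil0.9k\rceil$ and $n=k-\ell+1\ge k/10$. Consider products of distinct coordinates of the digits $0,\dots,\ell-1$ that contain the first coordinates of both digit $0$ and digit $\ell-1$. There are $2^{3\ell-2}$ such products. As $8^{0.9}>\vartheta^{-2}$, for $k\ge k_0$ we can select $N=N_k$ of them, say $\chi_1,\dots,\chi_N$. The variables $\chi_i(X_t)$, $i\le N$, $t\in\mathbb Z$, are orthonormal. Hence the $\Gamma_i=G(\chi_i)$ are independent standard normal variables.

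Let $S_i=\sum_{0\le l<n}\chi_i(X_{-l})$. Each summand contains a sign that is absent from the previous ones, so $S_i$ is a sum of $n$ independent signs. For $\sigma\in\{-1,1\}^N$, define a function $\phi_{k,\sigma}$ of the digits $0,\dots,k-1$ by
$$\phi_{k,\sigma}(X_0)=\operatorname{sign}\Big(\sum_i\sigma_iS_i\Big),\qquad\operatorname{sign}(0)=0.$$
If $N=0$, there is a single $\sigma$ and $\phi_{k,\sigma}=0$.

For $l\notin[0,n)$, the product $\chi_i(X_{-l})$ contains a sign on which $\phi_{k,\sigma}(X_0)$ does not depend, so the two are uncorrelated. It follows that
$$E\big(G(\phi_{k,\sigma})\mid\Gamma\big)=\sum_i\Gamma_i\,E\big(\phi_{k,\sigma}(X_0)S_i\big).$$
Choose $\sigma_i=\operatorname{sign}\Gamma_i$, and use that these signs are independent of the $|\Gamma_i|$. Two applications of Khintchine's inequality then give
$$E\max_\sigma G(\phi_{k,\sigma})\ge\sqrt{\tfrac2\pi}\;2^{-N}\sum_\sigma E\Big|\sum_i\sigma_iS_i\Big|\ge c\,E\Big(\sum_iS_i^2\Big)^{1/2}\ge\frac c{\sqrt N}\sum_iE|S_i|\ge c\sqrt{kN_k}.\tag{5.9}$$

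*All scales.* Put
$$\mathcal S=\prod_{k\ge k_0}\{-1,1\}^{N_k},\qquad\rho(s,s')=\vartheta^{\min\{k:\,s_k\ne s'_k\}},\qquad f(s,\cdot)=\sum_{k\ge k_0}\vartheta^k\phi_{k,s_k}\ \text{ on }\mathcal C .$$
Then $\mathcal S$ is compact, and $\log D(u)\le\sum_{k:\,\vartheta^k>u}N_k\le H(u)$. If the digits of $x$ and $x'$ first differ at place $j$, then $|f(s,x)-f(s,x')|\le2\sum_{k>j}\vartheta^k=\frac43\vartheta^j$. After extension, Assumption 3 thus holds with $C_{Lip}=2$ and $g=4$.

Let $\mathcal H_K$ consist of the partial sums over $k\le K$. Since $\phi_{k,-\sigma}=-\phi_{k,\sigma}$, the suprema over $\mathcal S$ dominate the maxima over $\mathcal H_K$. Finally,
$$\max_{\mathcal H_K}G=\sum_{k_0\le k\le K}\vartheta^k\max_\sigma G(\phi_{k,\sigma}),$$
so (5.8) and (5.9) imply (5.7). ∎

**Proof of Theorem 4.3.** Let $d'=d-1$ in case (a) and $d'=d$ in case (b).

*Exponents.* The conditions on $d$ and $\beta$ say that
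$$\kappa_0=\frac{(2-d+d')\,\tau-1}{d-2}\in(0,1/2).$$
For $\kappa,\epsilon\ge0$, put $\varsigma=\tau+\kappa+\epsilon$ and $\lambda=\kappa d'+(d-d')\varsigma$. At $(\kappa,\epsilon)=(\kappa_0,0)$ we have $\lambda=2\varsigma-1=\gamma^*(d')\,\varsigma$. Also, $\lambda-2\varsigma$ is strictly increasing in $\kappa$. So we can fix $\kappa>\kappa_0$ and $\epsilon>0$ with
$$\kappa+\epsilon<1/2,\qquad2\varsigma-1<\lambda<\gamma\varsigma.\tag{5.10}$$

*The process.* Let $n_0=0$, and choose $n_k\ge\max\{4,2n_{k-1}\}$ recursively, each sufficiently large in terms of its predecessors. At level $k$, write
$$n=n_k,\qquad K=\lceil n^\kappa\rceil,\qquad N=K^{d'},\qquad x=n^{1-\kappa-\epsilon},\qquad r=n^{-\beta}x/2=n^{-\varsigma}/2 .$$
The $\mathbb R^{d'}$-valued innovations take each of the values $\pm xz$, $z\in\{1,\dots,K\}^{d'}$, with probability $1/(2Nn)$. We call these the values of level $k$. The remaining mass, which is at least $1/2$, lies at zero. We have $E|\varepsilon_0|\le2\sum_kn_k^{-\epsilon}\le1$.

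Put $A(j)=n_k^{-\beta}$ for $n_{k-1}<j\le n_k$, and $Z_t=\sum_{j\ge1}A(j)\varepsilon_{t-j}$. Take $X_{t,T}=(t/T,Z_t)$ in case (a) and $X_{t,T}=Z_t$ in case (b). We choose $n_{k+1}$ so large that
$$\sum_{j>n}A(j)\le r/(8N).\tag{5.11}$$

*The class.* At level $k$, let $\psi_z(y)=(r-|y-2rz|)_+$ for $y\in\mathbb R^{d'}$. In case (a), put $M=\lfloor1/(2r)\rfloor$ and $\chi_i(u)=(1-|u/r-2i+1|)_+$ for $1\le i\le M$. In case (b), put $M=1$ and $\chi_1=1$. In both cases $\int_0^1\chi_i^2\ge1/(6M)$. Let $\mathcal H_k$ consist of the functions
$$\sum_{i,z}\pm\chi_i(u)\,\psi_z(y),$$
with all choices of signs. The supports of the summands have disjoint interiors, so these functions are $2$-Lipschitz and bounded by $r$.

Give $\mathcal S=\{0\}\cup\bigcup_k\mathcal H_k$ the sup-distance, and let $f(s,\cdot)=s$. This space is compact, and Assumption 3 holds with $g=1$. By (5.10), we have $MN\asymp n^\lambda$ and $MN\le r^{-\gamma}$ for large $n$. All levels with $2r\le u$ together contribute at most one point to a $u$-packing. Hence $\log D(u)=O(u^{-\gamma})$.

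*The effect of one shock.* Let $Y_j=Z_0-A(j)\varepsilon_{-j}$. We claim that
$$P(|Y_j|\le r/2)\ge c_k:=2^{-n_{k-1}-6}\qquad\text{for }n_{k-1}<j\le n.\tag{5.12}$$
Split $Y_j$ into three independent parts.

- The lags up to $n_{k-1}$ contribute zero with probability at least $2^{-n_{k-1}}$.
- With probability at least $(1-2/n)^n\ge1/16$, the other lags up to $n$ carry no value of level $k$ or higher. Given this, their innovations are i.i.d., symmetric and bounded by $2n_{k-1}$. Their contribution then has mean norm at most $2d\,n_{k-1}n^{1/2-\beta}$, which is $o(r)$ as $n\to\infty$ by (5.10). So its norm is at most $r/4$ with conditional probability at least $1/2$.
- By (5.11), the lags beyond $n$ contribute at most $r/4$ with probability at least $1/2$.

This proves (5.12).

Now put $\Delta_{z,j}=E\psi_z(Y_j+A(j)xz)-E\psi_z(Y_j)$. Since $\psi_z\ge0$ and $\sum_z\psi_z\le r$, we have $\sum_z\Delta_{z,j}\ge-r$ for every $j$. For $n_{k-1}<j\le n$ we have $A(j)xz=2rz$, and (5.12) improves this bound to $c_kNr/2-r$. For $j>n$ we use $|\Delta_{z,j}|\le2nA(j)$ and (5.11). Once $c_kN\ge16$, these bounds give
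$$\sum_z\sum_{j\ge1}\Delta_{z,j}\ge c_kNnr/4-2nr\ge c_kNnr/8.\tag{5.13}$$

*Variances.* For $F=\mathbb G_T(\chi_i\psi_z)$, Hájek's projection inequality gives $\operatorname{Var}F\ge\sum_{l=1}^T\operatorname{Var}E(F\mid\varepsilon_l)$. Comparing the two values $\varepsilon_l=xz$ and $\varepsilon_l=0$, we obtain
$$\operatorname{Var}F\ge\frac1{4Nn}\cdot\frac1T\sum_{l=1}^T\Big(\sum_{j=1}^{T-l}\chi_i\Big(\frac{l+j}T\Big)\Delta_{z,j}\Big)^2\longrightarrow\frac1{4Nn}\Big(\sum_j\Delta_{z,j}\Big)^2\int_0^1\chi_i^2 .$$
Together with (5.13), this yields
$$E\max_{\mathcal H_k}G=\sum_{i,z}E|G(\chi_i\psi_z)|\ge c\,c_k\,r\sqrt{MNn}\ge c\,c_k\,n^{(\lambda+1-2\varsigma)/2}.$$
The exponent is positive by (5.10), and $c_k$ depends only on $n_{k-1}$. So we can choose $n_k$ to make the right-hand side at least $k$. This is (5.7). ∎

## A Appendix

Throughout, Assumptions 1 and 2 hold, with (G) or with (P$_\beta$) for some $\beta\ge\beta^*$. We keep the notation of Section 5, including $E_k$ and $m(r)$.

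### A.1 Auxiliary results for Section 2

We use two standard facts. First, martingale differences $Z_k$ in $\ell^q$, $q\ge2$, satisfy $E|\sum_kZ_k|_{\ell^q}^2\le(q-1)\sum_kE|Z_k|^2_{\ell^q}$; see Pinelis (1994). In $\mathbb R^N$, the choice $q=2+\log N$ gives
$$E\Big|\sum_kZ_k\Big|^2\le C\log(2N)\sum_kE|Z_k|^2.\tag{A.1}$$
Second, suppose that a seminorm satisfies $\|\sum_{t\in I}U_t\|\le\eta\sqrt{\#I}$ for all $I$. For $v_t\ge0$, writing $v_t=\int_0^\infty\mathbf 1\{v_t>y\}\,dy$ gives
$$\Big\|\sum_tv_tU_t\Big\|\le\eta\int_0^\infty\sqrt{\#\{t:v_t>y\}}\,dy.\tag{A.2}$$
For $v_t=w_t$ the right-hand side is at most $C_w\eta$. This is the device behind the multiplier inequality in van der Vaart and Wellner (1996, Lemma 2.9.1).

The next lemma uses projections and couplings as in Wu (2005). Related bounds in smooth Banach spaces are given by Dedecker and Merlevède (2015). To reach the endpoint $\beta^*$, we add up the effects of one innovation before taking norms.

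**Lemma A.1 (Maximal Inequality).** *Let $h:\mathbb R^d\to\mathbb R^N$ be $1$-Lipschitz with $\sup_u\|h(\tilde X_0(u))\|_{2+\delta}\le r\le1$. Put $Q_{t,m}=E_{t+m}-E_{t-m-1}$. Then*

*(i) $\big\|\sum_{t\in I}\bar h(X_t)\big\|_2\le Cr\sqrt{m(r)\log(2N)\,\#I}$;*

*(ii) $\big\|\sum_{t\in I}\big(\bar h(X_t)-Q_{t,m}h(X_t)\big)\big\|_2\le\epsilon_m\sqrt{\log(2N)\,\#I}$, where $\epsilon_m\to0$ as $m\to\infty$.*

*Neither $C$ nor $\epsilon_m$ depends on $h,N,r,I$ or $T$.*

*Proof.* For any square-integrable $U_t$ in $\mathbb R^N$, the variables $Q_{t,m}U_t$ are martingale differences along each residue class modulo $2m+1$. By (A.1),
$$\Big\|\sum_{t\in I}Q_{t,m}U_t\Big\|_2\le C\sqrt{m\log(2N)\,\#I}\;\max_t\|U_t\|_2.\tag{A.3}$$
The sum in (ii) equals $\sum_k\sum_{t\in I,\,|t-k|>m}(E_k-E_{k-1})h(X_t)$, which is a sum of martingale differences in $k$.

Let $X_t^{(k)}$ arise from $X_t$ by replacing $\varepsilon_k$ with an independent copy $\varepsilon_k'$. Put
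$$e_k=B|\varepsilon_k-\varepsilon_k'|,\qquad z_{t,k}=\min\{a_{|t-k|}e_k,\,|h(X_t)|\}.$$
Then $(E_k-E_{k-1})h(X_t)=E_k(h(X_t)-h(X_t^{(k)}))$. Also $|h(X_t)-h(X_t^{(k)})|\le z_{t,k}+z'_{t,k}$, where $z'_{t,k}$ is formed with $X_t^{(k)}$. For fixed $k$, the arrays $(z_{t,k})_t$ and $(z'_{t,k})_t$ have the same law. By (A.1), the square of the left-hand side of (ii) is at most $C\log(2N)\,\Sigma$, where
$$\Sigma=\sum_kE\Big(\sum_{t\in I,\,|t-k|>m}z_{t,k}\Big)^2 .$$

*Case (G).* Hölder's inequality gives $Ez_{t,k}^2\le(Ez_{t,k})^{\delta/(1+\delta)}\le C\vartheta^{|t-k|\delta/(1+\delta)}$. By the inequalities of Minkowski and Young, $\Sigma\le C\vartheta^{m\delta/(1+\delta)}\#I$. This proves (ii). Taking $m=\lceil C\log(2/r)\rceil$ and using (A.3) proves (i).

*Case (P$_\beta$).* Decreasing $\delta$ if necessary, we may assume $\beta=\beta^*$. Then
$$\delta(p\beta-2)=2-p,\qquad\frac{2-2/\beta}{\beta\delta+1}=p-\frac2\beta.\tag{A.4}$$
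For $e,z\ge0$ we have $\sum_{j\ne0}\min\{|j|^{-\beta}e,z\}\le Ce^{1/\beta}z^{1-1/\beta}$. With all sums restricted as in $\Sigma$, it follows that
$$\Big(\sum_tz_{t,k}\Big)^2\le2\sum_tz_{t,k}\sum_{t'}\min\{z_{t',k},z_{t,k}\}\le Ce_k^{1/\beta}\sum_tz_{t,k}^{2-1/\beta}.$$
Writing the last power as an integral gives $\Sigma\le C\sum_{t\in I}\Sigma_t$, where
$$\Sigma_t=\int_0^\infty E\big(U_y\mathbf 1\{|h(X_t)|>y\}\big)\,dy,\qquad U_y=\sum_{|j|>m}\zeta_j,\qquad\zeta_j=y^{1-1/\beta}e_{t-j}^{1/\beta}\,\mathbf 1\{e_{t-j}>y|j|^\beta\}.$$
At most $2(e/y)^{1/\beta}$ integers $j\neq0$ satisfy $e>y|j|^\beta$. Since $p>2/\beta$,
$$EU_y\le2y^{1-2/\beta}E\big(e_0^{2/\beta}\mathbf 1\{e_0>ym^\beta\}\big)\le Cy^{1-p}m^{2-p\beta}.\tag{A.5}$$

The $\zeta_j$ are independent. If $U_y>2\lambda$, then for each $j$ either $\zeta_j>\lambda$ or $U_y-\zeta_j>\lambda$. By Markov's inequality, every event $\mathcal A$ and every $\lambda>0$ therefore satisfy
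$$E(U_y\mathbf 1_{\mathcal A})\le2\lambda P(\mathcal A)+\sum_jE\big(\zeta_j\mathbf 1\{\zeta_j>\lambda\}\big)+\frac{(EU_y)^2}\lambda.\tag{A.6}$$
We use (A.5) for $y\le r$, and (A.6) with $\lambda=\kappa y^{1+\delta}$ for $y>r$, where $\kappa>0$ is arbitrary. The inequality $\zeta_j>\lambda$ forces $y<(\kappa^{-\beta}e_{t-j})^{1/(\beta\delta+1)}$. Counting indices as in (A.5) and using (A.4), we find that the middle term of (A.6) has integral at most
$$C\,E\Big(e_0^{2/\beta}\big(\kappa^{-\beta}e_0\big)^{\frac{2-2/\beta}{\beta\delta+1}}\mathbf 1\{e_0>rm^\beta\}\Big)=C\kappa^{2-p\beta}E\big(e_0^p\,\mathbf 1\{e_0>rm^\beta\}\big).$$
Altogether,
$$\Sigma_t\le C\Big(r^{2-p}m^{2-p\beta}+\kappa r^{2+\delta}+\kappa^{2-p\beta}E\big(e_0^p\,\mathbf 1\{e_0>rm^\beta\}\big)+\kappa^{-1}r^{2-2p-\delta}m^{4-2p\beta}\Big).$$
For (ii), take $r=1$, and let first $m\to\infty$ and then $\kappa\to0$. For (i), take $m=\lceil r^{-1/\tau}\rceil$ and $\kappa=mr^{-\delta}$. Then $m^{1-p\beta}\le r^p$, and by (A.4) each of the four terms is at most $Cr^2m$. Adding (A.3) completes the proof. ∎

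In the rest of the Appendix, $h:\mathbb R^d\to\mathbb R$ is Lipschitz with $\sup_u\|h(\tilde X_0(u))\|_{2+\delta}<\infty$.

**Lemma A.2 (Approximation).** *For every $\eta>0$ there are $M\in\mathbb N$ and a bounded measurable function $\xi$, continuous in its first argument, such that the variables $\xi_t=\xi(t/T,\varepsilon_{t-M},\dots,\varepsilon_{t+M})$ are centred and*
$$\Big\|\sum_{t\in I}\big(\bar h(X_t)-\xi_t\big)\Big\|_2\le\eta\sqrt{\#I}\qquad\text{for all }T,I.$$

*Proof.* By Lemma A.1(ii), choose $m$ so that replacing $\bar h(X_t)$ by $Q_{t,m}h(X_t)$ costs at most $\frac\eta2\sqrt{\#I}$. Let $h_K$ be $h$ truncated at $\pm K$, and let $X_{t}^{[M]}$ retain only the lags $|j|\le M$. Then
$$\|h(X_t)-h_K(X_t^{[M]})\|_2^2\le CK^{-\delta}+CK\sum_{j>M}a_j .$$
Choose first $K$ and then $M$ large. By (A.3), $\xi_t=Q_{t,m}h_K(X_t^{[M]})$ satisfies the bound. Continuity in the first argument follows by dominated convergence. ∎

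The $\xi_t$ are $2M$-dependent. We have $E\xi_t\xi_{t'}=c_{t'-t}(t/T,t'/T)$, where the functions $c_l$ are continuous on $[0,1]^2$ and vanish for $|l|>2M$.

**Lemma A.3 (Central Limit Theorem).** *Suppose that the limits $V_l$ of Assumption 4 exist for $h$. Then the Cesàro sum $\sigma^2=\sum_lV_l$ exists, $\operatorname{Var}\mathbb G_T(h)\to\sigma^2$, and $\mathbb G_T(h)\to\mathcal N(0,\sigma^2)$ in distribution.*

*Proof.* For an array $U=(U_t)$ and $K\in\mathbb N$, define a seminorm by
$$\Phi_K(U)^2=\frac1K\sum_{i\in\mathbb Z}\operatorname{Var}\Big(\sum_{i<t\le i+K}w_tU_t\Big)=\sum_{|l|<K}\Big(1-\frac{|l|}K\Big)\sum_tw_tw_{t+l}\operatorname{Cov}(U_t,U_{t+l}).$$
Take $\xi_t$ from Lemma A.2. By (A.2), both $\Phi_K(h(X)-\xi)$ and $\|\mathbb G_T(h)-\sum_tw_t\xi_t\|_2$ are at most $C_w\eta$. Moreover, $|\Phi_K(\xi)^2-\operatorname{Var}\sum_tw_t\xi_t|\le C_\eta/K$. Hence $\Phi_K(h(X))^2\to\operatorname{Var}\mathbb G_T(h)$ as $K\to\infty$, uniformly in $T$.

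For fixed $K$, the $L^2$-continuity in Remark 2.1(ii) gives $\Phi_K(h(X))^2\to\sum_{|l|<K}(1-|l|/K)V_l$ as $T\to\infty$. Interchanging the limits proves the first two claims.

By boundedness and $2M$-dependence, the $k$th cumulant of $\sum_tw_t\xi_t$ is $O(d_T^{1-k/2})$. So this sum has a normal limit along every subsequence on which its variance converges. Letting $\eta\to0$ proves the last claim. ∎

### A.2 Auxiliary results for Section 3

Let $w_t^*$ be the total weight that Algorithm 1 moves to time $t$, and put $\nu_t=w_t^*-E^*w_t^*$. Then $\mathbb G^*_T(h)=\sum_t\nu_th(X_t)$ and $\sum_t\nu_t=0$. After the possible sign change, the shifts are independent, and $\pi_{ik}:=P^*(k_i=k)\le1/W$.

**Lemma A.4 (Bootstrap Weights).**

*(i) Suppose that a seminorm satisfies $\|\sum_{t\in I}U_t\|\le\eta\sqrt{\#I}$ for all $I$. Then $E^*\|\sum_t\nu_tU_t\|\le C\eta$ for all $L,W$, where the shifts are held fixed inside the seminorm.*

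*(ii) Under Assumption 3, $E^*\sup_s\big|\sum_t\nu_tEf(s,X_t)\big|\le C\sqrt{L(L+W)/T}$.*

*Proof.* (i) Let $N_t$ count the non-zero weights moved to $t$. It is a sum of independent Bernoulli variables, one for each block. We have $E^*N_t\le3$ and $\sum_tE^*N_t=d_T$. As $P^*(N_t\ge l)\le(E^*N_t)^l/l!$, we get $E^*\#\{t:N_t\ge l\}\le3^ld_T/l!$. Since $w_t^*\le C_wd_T^{-1/2}N_t$, inequality (A.2) gives
$$E^*\Big\|\sum_tw_t^*U_t\Big\|\le C_w\,\eta\sum_{l\ge1}\sqrt{3^l/l!}.$$
By Jensen's inequality, centring costs at most a factor of $2$.

(ii) We have $|Ef(s,X_{t+1})-Ef(s,X_t)|\le C/T$ uniformly in $s$. Summation by parts bounds the supremum by $CT^{-1}\sum_l|\sum_{t\le l}\nu_t|$.

Block $i$ contributes $\sum_{t\in J_i}w_t\mathbf 1\{t+k_i\le l\}$ to $\sum_{t\le l}w^*_t$. This contribution is random for at most $L+2W$ values of $l$, and its variance is at most $L\sum_{t\in J_i}w_t^2$. By independence of the blocks, $\sum_lE^*(\sum_{t\le l}\nu_t)^2\le CL(L+2W)$. The Cauchy–Schwarz inequality finishes the proof. ∎

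**Lemma A.5 (Bootstrap Central Limit Theorem).** *Under Assumption 5 and the conditions of Lemma A.3, the conditional law of $\mathbb G_T^*(h)$ converges to $\mathcal N(0,\sigma^2)$ in probability.*

*Proof.* Take $\xi_t$ from Lemma A.2. By Lemma A.4, $EE^*|\mathbb G_T^*(h)-\sum_t\nu_t\xi_t|\le C\eta+o(1)$. Put
$$\Xi_{ik}=\sum_{t\in J_i}w_t\,\xi_{t+k},\qquad v_i=\sum_{t\in J_i}w_t^2 .$$
Then $\sum_iv_i\le C$, $\max_iv_i\le CL/d_T\to0$ and $E\Xi_{ik}^4\le Cv_i^2$. From here on, constants may depend on $\eta$.

Given the data, $\sum_t\nu_t\xi_t$ is the centred sum of the independent variables $\Xi_{i,k_i}$. The sum of their conditional fourth moments has expectation at most $C\sum_iv_i^2\to0$, which gives Lyapunov's condition in probability. The conditional variance is $S-S'$, where
$$S=\sum_{i,k}\pi_{ik}\,\Xi_{ik}^2,\qquad S'=\sum_i\Big(\sum_k\pi_{ik}\,\Xi_{ik}\Big)^2 .$$
By $2M$-dependence and $\pi_{ik}\le1/W$,
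$$ES'\le\frac CW\sum_i\Big(\sum_{t\in J_i}w_t\Big)^2\le\frac{CL}W\to0 .$$
Once $L\ge2M$, for given $i,k,k'$ the variables $\Xi_{ik}$ and $\Xi_{i'k'}$ are independent for all but five values of $i'$. Hence $\operatorname{Var}S\le C\max_iv_i\to0$.

Since $W/T\to0$ and the $c_l$ are uniformly continuous,
$$ES=\sum_i\sum_{t,t'\in J_i}w_tw_{t'}\,E\xi_t\xi_{t'}+o(1).$$
By Assumption 5(ii), pairs $t,t'$ in different blocks contribute $o(1)$ to $\operatorname{Var}\sum_tw_t\xi_t$. Therefore $S-S'-\operatorname{Var}\sum_tw_t\xi_t\to0$ in probability. The standard deviation of $\sum_tw_t\xi_t$ is within $C_w\eta+o(1)$ of $\sigma$, so letting $\eta\to0$ completes the proof. ∎
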